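# A polyhedral Newton-min algorithm with optimal evaluation complexity for regular complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Dussault, Frappier and Gilbert globalized the Newton-min method for the nonlinear complementarity problem by choosing its directions in convex polyhedra. Their convergence theorem is asymptotic, and it supposes that the subproblems are feasible and that the iterates have a regular accumulation point. We describe a variant, made of projections on convex sets, that is always defined, has no kink tolerance and reaches the same conclusions under weaker regularity. Its main property is a global complexity bound. Suppose that, on the initial level set, the linearization error is at most $L\|d\|^2/2$ and the linearized problems are uniformly regular, with moduli $c$ and $\kappa$. Such constants exist when the derivatives are Lipschitz and the level set is compact and regular in the sense of these authors. Given $\kappa$, the algorithm reduces the residual from $r_0$ to $\varepsilon\le r_0/4$ with $O(Lc^2r_0+\log\log(r_0/\varepsilon))$ evaluations and $O(Lc^2r_0+\kappa\log(r_0/\varepsilon))$ projections. For the Euclidean residual, in dimension $n\ge Lc^2r_0\ge1$ and with $\kappa$ above an absolute constant, this evaluation count is optimal, up to a constant factor, among deterministic algorithms.

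**Keywords** complementarity problem · evaluation complexity · global convergence · lower bound · minimum function · polyhedral Newton-min algorithm · quadratic convergence.

**Mathematics Subject Classification (2020)** 49M15 · 65K15 · 90C33 · 90C60.

## 1 Introduction

### 1.1 The complementarity problem

Let $F,G:\Omega\to\mathbb R^n$ be continuously differentiable on an open set $\Omega\subseteq\mathbb R^n$. We look for $x\in\Omega$ such that
$$0\le F(x)\perp G(x)\ge0. \tag{1.1}$$
The solutions are the zeros of $H:=\min(F,G)$. Progress is measured by the *residual*
$$r(x):=\|H(x)\|_\diamond ,$$
where $\|\cdot\|_\diamond$ is either the Euclidean norm or the maximum norm, and $r:=+\infty$ outside $\Omega$. With the first choice, $\theta:=r^2/2$ is the usual least-square merit function. With the second, all our subproblems are projections on polyhedra.

### 1.2 Some related algorithms

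The plain Newton-min (NM) method solves one linear system per iteration and is fast near a regular solution, but its direction may increase $\theta$. One remedy is to safeguard it with another merit function [4]. Dussault, Frappier and Gilbert [5] keep $\theta$ and replace some equations by pairs of inequalities, for the indices lying within a tolerance $\tau>0$ of a negative kink of $H$. This is the polyhedral Newton-min (PNM) direction.

Their main result [5; theorems 3.9 and 3.11] concerns hybrids of the two directions. If the algorithm is never blocked by an unsolvable subproblem, and if an accumulation point is both NM-regular and PNM-regular, then this point solves (1.1) and the iterates converge to it superlinearly. Complexity is left open there.

Convex subproblems also underlie NE/SQP [13], the LP-Newton method and its globalization [7, 8], and the Levenberg–Marquardt approach of [14]. Ralph's path search [16] follows a piecewise linear path of the linearized problem instead. A recent semilocal analysis of a semismooth* Newton method is in [18].

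Global complexity bounds are known in neighboring settings.

- For a *smooth* equation whose Jacobian is $L$-Lipschitz and has a right inverse bounded by $c$, damped Newton methods need $O(Lc^2r_0+\log\log(r_0/\varepsilon))$ iterations [12, 15]. This argument minimizes the linearized residual, which for (1.1) is a nonconvex problem, NP-hard in general.
- For nonlinear complementarity problems, Ueda and Yamashita [19] obtain $O(\log(1/\varepsilon))$ Levenberg–Marquardt iterations under a regularity condition that covers uniform P-functions.
- For linear problems with sufficient matrices, there are bounds in terms of the handicap [6, 9]. We do not claim to improve them.

### 1.3 An overview of the results

The algorithm proposed here prescribes a reduction factor for the linearized residual and reaches it by successive projections. It then doubles or halves the logarithm of that factor, according to the true residual. We prove three theorems.

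1. **Convergence** (theorem 3.6). The algorithm is defined on every problem. An accumulation point satisfying a first-order descent condition is a solution, and convergence is fast if that solution is NM-regular. PNM-regularity alone implies both hypotheses, so all the conclusions of [5; theorem 3.9] are recovered.
2. **Complexity** (theorem 3.8). Under the uniform assumptions (A1) and (A3) of section 3.1, and given the modulus $\kappa$, the bound of the smooth case holds for (1.1), using convex subproblems only. The number of evaluations depends neither on $n$, nor on $\kappa$, nor on a strict complementarity margin. No accumulation point is assumed. A parameter-free version needs $O(Lc^2r_0+\kappa\log(r_0/\varepsilon))$ iterations under the weaker assumptions (A1) and (A2).
3. **Optimality** (theorem 3.9). For the Euclidean residual and in large dimension, no deterministic algorithm improves the evaluation count by more than a constant factor. This is already true on problems that are PNM-regular everywhere and have a unique solution and a compact initial level set.

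The first theorem uses arguments close to those of [5, 8, 13]. The other two are the main contribution and, to our knowledge, are new. Counter-example 2.1 also shows that two variants that [5] leaves undecided can fail to converge.

Several ingredients are borrowed. Pairs of inequalities at negative kinks come from [5], and majorizing a minimum by one of its pieces is the idea of [10]. Least-norm steps to a linearized convex set go back to [17, 1]. The lower bound uses resisting oracles [11] and a chain function in the style of [2]; see also [20]. The added step is to complete that function into a square, regular complementarity problem.

### 1.4 Notation

The Euclidean norm is $\|\cdot\|$, the vector of ones is $\mathbf 1$, and $t^+:=\max(0,t)$. Minima, maxima and absolute values of vectors are componentwise. The starting point is $x_0\in\Omega$, and $r_0:=r(x_0)$. An *evaluation* returns $F$, $G$, $F'$ and $G'$ at one point. Subproblems are solved exactly.

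## 2 Polyhedral directions

We first recall the directions of [5] and show that their tolerance cannot simply be removed. We then introduce convex majorants of the linearized residual, from which the new direction and the algorithm are built.

### 2.1 Plain and secure directions

For a given $x\in\Omega$, write
$$f(d):=F(x)+F'(x)d,\qquad g(d):=G(x)+G'(x)d.$$
For $S\subseteq\{1,\dots,n\}$, let $s_S(d)$ have the components $f_i(d)$ for $i\in S$ and $g_i(d)$ for $i\notin S$. Its Jacobian is denoted by $J_S(x)$. The set $S$ is *admissible at $(x,d)$* if $s_S(d)=\min(f(d),g(d))$, and *admissible at $x$* if this holds for $d=0$. Since strict inequalities persist under small perturbations,
$$\text{for $(x,d)$ near $(\bar x,0)$, every set admissible at $(x,d)$ is admissible at $\bar x$.} \tag{2.1}$$

A *plain NM direction* $d^{\rm NM}$ solves $s_S(d)=0$, with $S$ admissible at $x$. The point $x$ is *NM-regular* if $J_S(x)$ is nonsingular for every such $S$.

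Let $I_\tau(x)$ be the set of indices for which $F_i(x)$ and $G_i(x)$ are both negative and are equal or differ by less than $\tau$. A *secure PNM direction* solves
$$(s_S(d))_i=0\ \ \text{for } i\notin I_\tau(x),\qquad f_i(d)\ge0,\ g_i(d)\ge0\ \ \text{for } i\in I_\tau(x). \tag{2.2}$$
Fix $\tau>0$ and consider the pairs $(S,I_\tau(x))$, with $S$ admissible at $x$, that occur in every neighborhood of $\bar x$. The point $\bar x$ is *PNM-regular* [5; definition 3.1] if, for each of these pairs, the system (2.2) with the derivatives taken at $\bar x$ is solvable whatever its constant terms.

The linesearch of [5] accepts the first $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that $\theta(x+\alpha d)\le(1-2\omega\alpha(1-\eta))\theta(x)$, where $0<\omega<1/2$ and $0\le\eta<1$. Two questions remain undecided in [5; section 2.3]. Can one take $\tau=0$? Can the NM direction be accepted on the sole ground that $\theta'(x;d)\le-2(1-\eta)\theta(x)$? Both answers are negative.

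**Counter-example 2.1 (jamming at a regular point)** Let $\beta=1/2$, $t_*:=\prod_{i\ge1}(1-4^{-i})$, $G(x)=x$ and
$$F(x)=\begin{pmatrix}1&-6\\0&1\end{pmatrix}x+\begin{pmatrix}6(1-t_*)\\-1\end{pmatrix}.$$
The matrix is a P-matrix, so every point is NM-regular and PNM-regular (see the proof of proposition 3.5). On the line $x(t):=(-t,1-t)$,
$$H(x(t))=\big(-t-6(t_*-t)^+,\,-t\big).$$
For $t>t_*$ there is no tie between $F$ and $G$. The NM direction $d=(t,t)$ is then the only solution to (2.2) with $\tau=0$. It satisfies $\theta'(x(t);d)=-2\theta(x(t))$ and $x(t)+\alpha d=x((1-\alpha)t)$.

Put $t_j:=\prod_{1\le i<j}(1-4^{-i})$, so that $4^{-j}<1-t_*/t_j<\frac43 4^{-j}$. From $x(t_j)$, a stepsize $\alpha\in[2\cdot4^{-j},1]$ gives $t_*-(1-\alpha)t_j>\alpha t_j/3$. At the trial point,
$$\|H\|^2>t_j^2\big((1+\alpha)^2+(1-\alpha)^2\big)>2t_j^2,$$
so the step is rejected. The stepsize $\alpha=4^{-j}$ multiplies $\theta$ by $(1-\alpha)^2$ and is accepted. Starting from $x(1)$, both variants therefore generate the points $x(t_j)$, whose limit $x(t_*)$ is not a solution. □

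### 2.2 Convex majorants

Define the linearized residual, its majorants and the linearization error by
$$\rho_x(d):=\|\min(f(d),g(d))\|_\diamond,\qquad m_{x,S}(d):=\|\max(-f(d),-g(d),s_S(d))\|_\diamond,$$
$$\Delta(x,d):=\big\|\max\big(|F(x+d)-f(d)|,\,|G(x+d)-g(d)|\big)\big\|_\diamond .$$
One has $\Delta(x,d)=o(\|d\|)$ as $(x,d)\to(\bar x,0)$, and $\Delta(x,d)=O(\|d\|^2)$ where the derivatives are Lipschitz.

**Lemma 2.2 (majorization)**

1) *The function $m_{x,S}$ is convex and bounds both $\rho_x$ and $\|s_S\|_\diamond$ from above.*
2) *If $S$ is admissible at $(x,d)$, then $m_{x,S}(d)=\rho_x(d)$.*
3) *If $x+d\in\Omega$, then $|r(x+d)-\rho_x(d)|\le\Delta(x,d)$. If $x+d$ is a solution at which $S$ is admissible, then $m_{x,S}(d)\le\Delta(x,d)$.*

*Proof* The components of $\max(-f,-g,s_S)$ are convex. They dominate those of $|s_S|$ and those of $|\min(f,g)|=\max(-f,-g,\min(f,g))$, with equality when $S$ is admissible. Since the norm is monotone on nonnegative vectors, 1) and 2) follow. Point 3) holds because a minimum or maximum of numbers changes by no more than the largest change in these numbers. □

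### 2.3 Direction by successive projections

A constant $\lambda\in(0,\infty]$ limits the logarithmic reduction requested from a single projection.

**Procedure 2.3 (direction at $x$ with target $\alpha>0$)** Set $p:=\max(1,\lceil\alpha/\lambda\rceil)$, $t_j:=e^{-j\alpha/p}r(x)$ and $d_0:=0$. For $j=1,\dots,p$:

1. Choose $S_j$ admissible at $(x,d_{j-1})$.
2. If the closed convex set $\{d:m_{x,S_j}(d)\le t_j\}$ is empty, return no direction.
3. Otherwise, let $d_j$ be the Euclidean projection of $d_{j-1}$ on this set.

Return $d:=d_p$.

For the maximum norm, the set in step 2 is the polyhedron
$$f(d)\ge-t_j\mathbf 1,\qquad g(d)\ge-t_j\mathbf 1,\qquad s_{S_j}(d)\le t_j\mathbf 1 .$$
For the Euclidean norm, the projection is a second-order cone program. The procedure only uses the evaluation at $x$.

### 2.4 Statement of the algorithm

**Algorithm 2.4 (hybrid projection algorithm)** Start from $x_0$ and $\alpha_0:=1$. An iteration maps $(x,\alpha)$ to $(x_+,\alpha_+)$ as follows.

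1. *Stopping test.* Stop if $r(x)=0$.
2. *NM trial.* Choose $S$ admissible at $x$. If $J_S(x)$ is nonsingular and $r(x+d^{\rm NM})\le r(x)/2$, set $y:=x+d^{\rm NM}$. Otherwise set $y:=x$.
3. *Shortcut.* If $r(y)\le r(x)\min\big(\frac12,\sqrt{r(x)/r_0}\big)$, set $(x_+,\alpha_+):=(y,\alpha)$ and end the iteration.
4. *Direction.* Run procedure 2.3 at $y$ with target $\alpha$.
5. *Update.* If a direction $d$ is returned and $r(y+d)\le e^{-\alpha/2}r(y)$, the iteration is a *success* and $(x_+,\alpha_+):=(y+d,2\alpha)$. Otherwise it is a *failure* and $(x_+,\alpha_+):=(y,\alpha/2)$.

Each iteration is defined, stays in $\Omega$, does not increase $r$ and costs at most two evaluations. If the algorithm stops, we extend the sequence $\{x_k\}$ by its last term.

**Lemma 2.5 (sum of the targets)** *If $r(x_N)>0$, then $\alpha_N$ plus the sum of the $\alpha_k$ over the successes and failures $k<N$ is at most $2+6\log(r_0/r(x_N))$.*

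*Proof* Let $\Sigma_+$ and $\Sigma_-$ be the sums over the successes and the failures. By step 5, $\Sigma_+\le2\log(r_0/r(x_N))$ and $\alpha_N=1+\Sigma_+-\Sigma_-/2$. Hence $\alpha_N+\Sigma_-\le2\alpha_N+\Sigma_-=2+2\Sigma_+$. □

## 3 Algorithm analysis

Section 3.1 introduces the regularity conditions and relates them to those of [5]. Convergence, complexity and the lower bound follow in sections 3.2 to 3.4.

### 3.1 Regularity

#### 3.1.1 Pointwise regularity

**Definition 3.1 (descent regularity and its moduli)** A point $x$ is *descent regular* if $r(x)=0$ or if $\inf m_{x,S}<r(x)$ for every $S$ admissible at $x$.

Given $c>0$ and $\kappa\ge1$, a pair $(x,d)$ is *$(c,\kappa)$-regular* if, for every $S$ admissible at $(x,d)$, there is a vector $u$ such that
$$\|u\|\le c\,\rho_x(d)/\kappa\qquad\text{and}\qquad m_{x,S}(d+u)\le(1-1/\kappa)\,\rho_x(d).$$

Thus $1/c$ is a slope of the majorant, and $1/\kappa$ is the fraction of the residual that can be removed at that slope. Scaling $u$ and using convexity, we get
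$$\operatorname{dist}\big(d,\{m_{x,S}\le t\}\big)\le c\,(\rho_x(d)-t)\qquad\text{if } (1-1/\kappa)\rho_x(d)\le t\le\rho_x(d). \tag{3.1}$$
In particular, the property is preserved when $c$ or $\kappa$ is increased.

**Lemma 3.2 (consequences of PNM-regularity)** *A PNM-regular point is descent regular. A PNM-regular solution is NM-regular.*

*Proof* At a solution, $I_\tau$ is empty, so PNM-regularity makes every admissible $J_S$ surjective.

Now let $r(x)>0$, let $S$ be admissible at $x$ and let $d$ solve (2.2). For small $t>0$, consider component $i$ of $\max(-f,-g,s_S)$ at $td$.

- If $H_i(x)=0$, it is $O(t)$.
- If $H_i(x)>0$, it equals $(1-t)H_i(x)$.
- If $H_i(x)<0$ and $i\notin I_\tau(x)$, then $F_i(x)\ne G_i(x)$ and it equals $(1-t)|H_i(x)|$.
- If $i\in I_\tau(x)$, the two inequalities in (2.2) bound it by $(1-t)|H_i(x)|$.

For both norms, $m_{x,S}(td)\le(1-t)r(x)+O(t^2)<r(x)$. □

The first implication is strict. For instance, if $F(x)=G(x)=(x_1,x_1)$ on $\mathbb R^2$, the point $(1,0)$ is descent regular but not PNM-regular.

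**Lemma 3.3 (behavior near a regular point)**

1) *If $\bar x$ is descent regular and $r(\bar x)>0$, there are $c$ and $\kappa$ such that every pair near $(\bar x,0)$ is $(c,\kappa)$-regular.*
2) *If $\bar x$ is an NM-regular solution, there is a constant $C$ such that every $x$ near $\bar x$ is NM-regular and satisfies*
$$\|x-\bar x\|\le Cr(x),\qquad \|x+d^{\rm NM}-\bar x\|\le C\Delta(x,\bar x-x),\qquad\|x+d-\bar x\|\le C\|x-\bar x\|, \tag{3.2}$$
*where $d$ is any direction returned by procedure 2.3 at $x$, whatever the target.*

*Proof* 1) For each $S$ admissible at $\bar x$, fix $u_S$ with $m_{\bar x,S}(u_S)<r(\bar x)$. By continuity, there is $\kappa$ such that $m_{x,S}(d+u_S)\le(1-1/\kappa)\rho_x(d)$ and $\rho_x(d)\ge r(\bar x)/2$ near $(\bar x,0)$. Use (2.1) and take $c:=2\kappa\max_S\|u_S\|/r(\bar x)$.

2) For $S$ admissible at $\bar x$, the inverses $J_S(x)^{-1}$ exist and are bounded near $\bar x$. One has $J_S(x)(x+u-\bar x)=s_S(u)-s_S(\bar x-x)$. Lemma 2.2 therefore gives a constant $C_1$ such that, for all $u$,
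$$\|x+u-\bar x\|\le C_1\big(\|s_S(u)\|_\diamond+\Delta(x,\bar x-x)\big). \tag{3.3}$$
By (2.1), this applies to the sets admissible at $x$. The choices $u=0$ and $u=d^{\rm NM}$ yield the first two estimates, since $\Delta(x,\bar x-x)=o(\|x-\bar x\|)$.

As $r$ is locally Lipschitz, (3.3) also gives $C_2$ such that $\|s_S(u)\|_\diamond\le r(x)$ implies $\|x+u-\bar x\|\le C_2\|x-\bar x\|$. Take $x$ so close to $\bar x$ that (2.1) applies to all $(x,u)$ with $\|u\|\le(1+C_2)\|x-\bar x\|$. In procedure 2.3, $\|s_{S_j}(d_j)\|_\diamond\le t_j\le r(x)$. By induction on $j$, each $S_j$ is admissible at $\bar x$ and $\|x+d_j-\bar x\|\le C_2\|x-\bar x\|$. □

#### 3.1.2 Uniform regularity

For the complexity bounds, we take $\Omega=\mathbb R^n$ and consider the following assumptions, for all $x$ in the level set $\mathcal L:=\{x:r(x)\le r_0\}$.

- **(A1)** $r(x+d)\le\rho_x(d)+\frac L2\|d\|^2$ for all $d$.
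- **(A2)** The pair $(x,0)$ is $(c,\kappa)$-regular.
- **(A3)** The pair $(x,d)$ is $(c,\kappa)$-regular whenever $L\|d\|^2\le\rho_x(d)\le r(x)$.

Assumption (A3) implies (A2), and all three remain true when $L$, $c$ or $\kappa$ is increased. Note that (A3) asks nothing once the linearized residual is smaller than $L\|d\|^2$. In particular, the linearized problems need not be solvable.

**Proposition 3.4 (compact regular level sets)** *Suppose that $F'$ and $G'$ are Lipschitz on $\mathbb R^n$, that $\mathcal L$ is compact, that its points are descent regular and that the solutions are NM-regular. Then (A1) and (A3) hold for some $L$, $c$ and $\kappa$. The last two hypotheses are satisfied if all points of $\mathcal L$ are PNM-regular.*

*Proof* Choose $L_0>0$ with $\Delta(x,d)\le\frac{L_0}2\|d\|^2$, so that (A1) holds for $L\ge L_0$. We claim that, for each $\bar x\in\mathcal L$, the pairs near $(\bar x,0)$ with $4L_0\|d\|^2\le\rho:=\rho_x(d)$ are regular with common moduli.

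If $r(\bar x)>0$, this is lemma 3.3(1). Otherwise, take $u:=\bar x-x-d$. By (3.2), $\|u\|\le Cr(x+d)\le2C\rho$. By (2.1) and lemma 2.2,
$$m_{x,S}(d+u)\le L_0\|d\|^2+L_0\|u\|^2\le\rho/4+4L_0C^2\rho^2\le\rho/2$$
near $(\bar x,0)$. The pair is thus $(4C,2)$-regular.

A finite covering of $\mathcal L$ now gives $c$, $\kappa$ and $\delta>0$ such that $(x,d)$ is $(c,\kappa)$-regular when $x\in\mathcal L$, $\|d\|\le\delta$ and $4L_0\|d\|^2\le\rho_x(d)$. Take $L:=\max(4L_0,r_0/\delta^2)$. The last assertion is lemma 3.2. □

The moduli can also be computed without any compactness.

**Proposition 3.5 (explicit moduli)** *Let $\|\cdot\|_\diamond$ be the maximum norm.*

1) *Let $\tau\in(0,\infty]$. Suppose that, for each $S$ admissible at $x$, the system (2.2) has a solution with $\|d\|\le c\,r(x)$ and $\|F'(x)d\|_\infty,\|G'(x)d\|_\infty\le\chi r(x)$. Then $(x,0)$ is $(c,\kappa)$-regular with $\kappa=(1+\chi)\max(1,r(x)/\tau)$.*
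2) *Suppose that the determinants of all $2^n$ matrices $J_S(x)$ have the same nonzero sign. Let $c$ and $\chi$ satisfy, for all $S$ and $u$,*
$$\|u\|\le c\|J_S(x)u\|_\infty,\qquad \|F'(x)u\|_\infty,\ \|G'(x)u\|_\infty\le\chi\|J_S(x)u\|_\infty .$$
*Then $(x,d)$ is $(c,1+\chi)$-regular for every $d$.*

*Proof* 1) Write $r:=r(x)$ and $t:=1/\kappa$, so that $t(1+\chi)r\le\min(r,\tau)$. We check that $m_{x,S}(td)\le(1-t)r$.

For $i\in I_\tau(x)$, both $f_i(td)$ and $g_i(td)$ lie between $-(1-t)r$ and $t\chi r\le(1-t)r$. For $i\notin I_\tau(x)$, the selected function takes the value $(1-t)H_i(x)$. The other one is at least $-r+\min(r,\tau)$ at $0$, hence at least $-(1-t)r$ at $td$.

2) Let $S$ be admissible at $(x,d)$, with complement $S^c$. The principal minors of $M:=J_{S^c}(x)J_S(x)^{-1}$ are ratios $\det J_{S'}(x)/\det J_S(x)$, so $M$ is a P-matrix.

Let $I:=\{i:f_i(d)<0,\ g_i(d)<0\}$. Consider the system in $u$
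$$(s_S(d+u))_i=0\ \ (i\notin I),\qquad \min(f_i(d+u),g_i(d+u))=0\ \ (i\in I).$$
In the unknown $(s_S(d+u))_I$, this is a linear complementarity problem with the P-matrix $M_{II}$. Such a problem is solvable for any constant term [3; theorem 3.3.7].

Its solution satisfies $J_{S'}(x)u=-s_{S'}(d)$ for a set $S'$ that agrees with $S$ outside $I$. For such a set, $\|s_{S'}(d)\|_\infty\le\rho_x(d)$. It remains to apply 1), with $\tau=\infty$, to the affine functions $f$ and $g$ at the point $d$. □

When $G$ is the identity, the determinant condition in 2) says that $F'(x)$ is a P-matrix.

### 3.2 Global and fast local convergence

**Theorem 3.6 (convergence of algorithm 2.4)** *Let $F$ and $G$ be continuously differentiable on $\Omega$, let $\lambda\in(0,\infty]$, and let $\bar x\in\Omega$ be a descent regular accumulation point of $\{x_k\}$. Then*

1) *$r(x_k)$ decreases to zero and $\bar x$ solves (1.1).*

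*If $\bar x$ is also NM-regular, then*

2) *$\{x_k\}$ converges superlinearly to $\bar x$;*
3) *if $F'$ and $G'$ are Lipschitz near $\bar x$, the rate is quadratic and only finitely many projections are computed;*
4) *if $F$ and $G$ are affine near $\bar x$, the algorithm stops at $\bar x$.*

*Both regularity hypotheses hold at any PNM-regular accumulation point.*

*Proof* [*Property 1*] By monotonicity, $r(x_k)\downarrow r(\bar x)$. Suppose that $r(\bar x)>0$. Then the NM trial is accepted only finitely often, so eventually $y_k=x_k$ and there is no shortcut. Lemma 2.5 gives $\sum_k\alpha_k<\infty$.

Take $c$ and $\kappa$ from lemma 3.3(1). Let $y$ be near $\bar x$ and $\alpha\le\min(\frac12,\lambda,1/\kappa)$. By (3.1), procedure 2.3 makes one projection and returns $d$ with
$$\|d\|\le c\alpha r(y)\qquad\text{and}\qquad\rho_y(d)\le e^{-\alpha}r(y).$$
There are therefore $\delta,\bar\alpha>0$ such that $\|y-\bar x\|\le\delta$ and $\alpha\le\bar\alpha$ imply $y+d\in\Omega$ and $\Delta(y,d)\le\|d\|/(4c)$. In that case,
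$$r(y+d)\le(e^{-\alpha}+\alpha/4)\,r(y)\le e^{-\alpha/2}r(y),$$
so the iteration is a success.

Choose a large $k$ with $\|x_k-\bar x\|\le\delta/2$ and $\sum_{j\ge k}\alpha_j\le\min(\bar\alpha,\delta/(2cr_0))$. By induction, all later iterates stay within $\delta$ of $\bar x$ and all later iterations are successes. Then $\alpha_j\to\infty$, a contradiction.

[*Properties 2 to 4*] By (3.2), as $x\to\bar x$,
$$r(x+d^{\rm NM})=O(\Delta(x,\bar x-x))=o(r(x)).$$
The NM trial is thus accepted near $\bar x$. Using the second estimate of (3.2) at $x$ and the third at $y$, we get
$$\|x_+-\bar x\|=O(\Delta(x,\bar x-x)).$$
The right-hand side is $o(\|x-\bar x\|)$ in general, $O(\|x-\bar x\|^2)$ for Lipschitz derivatives, and zero for affine functions. Since some iterate is arbitrarily close to $\bar x$, the convergence and its rates follow. For Lipschitz derivatives, $r(y)=O(r(x)^2)$, so the shortcut is eventually always taken.

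The final assertion follows from lemma 3.2 and property 1. □

### 3.3 Global complexity

The next lemma gives a single threshold that covers both the damped phase and the fast phase.

**Lemma 3.7 (targets that succeed)** *Assume (A1) with $L>0$. An iteration that reaches step 4 is a success if*
$$\alpha\le\log\Big(1+\frac1{Lc^2r(y)}\Big) \tag{3.4}$$
*and one of the following holds:*

1) *(A2) is satisfied and $\alpha\le\min(\lambda,1/\kappa)$;*
2) *(A3) is satisfied and $\lambda\le1/\kappa$.*

*Proof* In both cases $\alpha/p\le1/\kappa$, so $t_j\ge(1-1/\kappa)t_{j-1}$. With $q:=e^{-\alpha}$, condition (3.4) reads $Lc^2t_0(1-q)\le q$. Therefore
$$Lc^2(t_0-t_p)^2\le q(1-q)t_0\le t_p. \tag{3.5}$$

We show by induction that $d_j$ exists, with $\rho_y(d_j)\le t_j$ and $\|d_j\|\le c(t_0-t_j)$. This is clear for $j=0$. If $\rho_y(d_{j-1})\le t_j$, then $d_j=d_{j-1}$ and the claim holds. Otherwise, (3.5) gives
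$$L\|d_{j-1}\|^2\le t_p\le t_j<\rho_y(d_{j-1})\le t_{j-1}\le r(y).$$
The pair $(y,d_{j-1})$ is then $(c,\kappa)$-regular: by (A2) in case 1, where $p=1$, and by (A3) in case 2. By (3.1), the projection exists and $\|d_j-d_{j-1}\|\le c(t_{j-1}-t_j)$. Lemma 2.2 gives $\rho_y(d_j)\le t_j$, which completes the induction.

Finally, (A1) and (3.5) yield
$$r(y+d_p)\le\big(q+\tfrac12q(1-q)\big)t_0\le\sqrt q\;t_0,$$
because $\sqrt q\,(3-q)\le2$ on $[0,1]$. □

**Theorem 3.8 (complexity of algorithm 2.4)** *Let $\Omega=\mathbb R^n$, $0<\varepsilon\le r_0/4$ and $h:=Lc^2r_0$. Let $N$ be the first index with $r(x_N)\le\varepsilon$. The following bounds hold with absolute constants.*

1) *Under (A1) and (A2), for any $\lambda\in(0,\infty]$,*
$$N=O\big(h+(\kappa+1/\lambda)\log(r_0/\varepsilon)\big).$$
*For $\lambda=\infty$, an iteration involves at most one linear system and one projection.*

2) *Under (A1) and (A3), if $\lambda\le1/\kappa$,*
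$$N=O\big(h+\log\log(r_0/\varepsilon)\big),$$
*and the total number of projections is $O\big(h+\lambda^{-1}\log(r_0/\varepsilon)\big)$.*

*In both cases, at most $2N+1$ evaluations are used.*

*Proof* Increasing $L$ if necessary, assume that $h\ge1$. Put $R:=r_0/\varepsilon\ge4$. Let $\bar a:=\min(\lambda,1/\kappa)$ in case 1 and $\bar a:=\infty$ in case 2. We count the iterations $k$ with $r(x_{k+1})>\varepsilon$. For these, define
$$h_k:=Lc^2r(y_k)\in(1/R,h],\qquad a_k:=\min\big(\bar a,\log(1+1/h_k)\big).$$
The sequence $\{a_k\}$ is nondecreasing and lies between $\underline a:=\min(\bar a,1/(1+h))$ and $\log(1+R)$. By lemma 3.7, a failure requires $\alpha_k>a_k$. All targets are therefore powers of two larger than $\underline a/2$. There are four kinds of iterations.

*Shortcuts.* Each one replaces $\xi:=r(x)/r_0\le1$ by a number not exceeding $\min(\xi/2,\xi^{3/2})$. There are $O(\log\log R)$ of them.

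*Successes with $2\alpha_k\le a_k$.* After such an iteration, the target $2\alpha_k$ can never fail, so the value $\alpha_k$ never occurs again. There are thus at most $1+\log_2(\log(1+R)/\underline a)$ of them.

*Successes with $2\alpha_k>a_k$.* These multiply the residual by at most $e^{-a_k/4}$. At most $4\log(R)/\bar a$ of them have $a_k=\bar a$. The others satisfy
$$Lc^2r(x_{k+1})\le h_k\Big(\frac{h_k}{1+h_k}\Big)^{1/4}.$$
If $h_k\ge1$, the right-hand side is at most $h_k-1/8$, and this happens at most $8h$ times. If $h_k<1$, it is at most $\min(2^{-1/4}h_k,h_k^{5/4})$, and this happens $O(\log\log R)$ times.

*Failures.* By the lower bound on the targets, they outnumber the successes by at most $\log_2(2/\underline a)$.

Since $\log(1/\underline a)=O(h+1/\bar a)$, adding these counts gives the two bounds on $N$.

An iteration that reaches step 4 computes at most $1+\alpha_k/\lambda$ projections. Lemma 2.5, applied at the index $N-1$, bounds their total by $N+(2+6\log R)/\lambda$. □

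The algorithm never uses $L$ or $c$, and with $\lambda=\infty$ it does not use $\kappa$ either. By proposition 3.4, the theorem applies when the derivatives are Lipschitz and $\mathcal L$ is compact and PNM-regular.

As a more explicit example, let $G$ be the identity and let $F'$ be Lipschitz. Suppose that $F'(x)$ is a P-matrix on $\mathcal L$, with uniform constants $c$ and $\chi$ in proposition 3.5(2). For the maximum norm and $\lambda=1/(1+\chi)$, the algorithm needs $O(h+\log\log(r_0/\varepsilon))$ evaluations and $O(h+\chi\log(r_0/\varepsilon))$ convex quadratic programs.

### 3.4 A matching lower bound

Here, a *deterministic algorithm* is any rule that chooses each evaluation point from the results of the earlier evaluations. It may know all the constants and perform arbitrary computations.

**Theorem 3.9 (optimality of the evaluation count)** *Let $\|\cdot\|_\diamond$ be the Euclidean norm. There are absolute constants $\gamma>0$ and $\kappa_0\ge1$ with the following property. Let $c,L,r_0>0$, $n\ge h:=Lc^2r_0\ge1$ and $0<\varepsilon\le r_0/4$. For every deterministic algorithm, there is a problem (1.1) on $\mathbb R^n$ such that*

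1) *$r(0)=r_0$, and (A1) and (A3) hold with $L$, $c$ and $\kappa_0$;*
2) *$\mathcal L$ is compact, every point is PNM-regular, and there is a unique solution, which is NM-regular;*
3) *the first $N:=\lfloor\gamma(h+\log\log(r_0/\varepsilon))\rfloor$ evaluation points all have a residual larger than $\varepsilon$.*

*Proof* We give one construction for each term of the bound. Both have $F=G$, so that $m_{x,S}(d)=\rho_x(d)=\|F(x)+F'(x)d\|$. If $F'(x)$ is nonsingular, $x$ is then NM-regular and PNM-regular, and every pair $(x,d)$ is $(\|F'(x)^{-1}\|,1)$-regular.

[*Step 1: a chain function*] Let $b(t):=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Let $a(t):=b((t+2)/4)$. Both functions are nondecreasing with values in $[0,1]$. Moreover $b'\le3/2$, $|b''|\le6$, $a'\le3/8$, $|a''|\le3/8$, and $a'\ge1/4$ on $[-1,1]$.

Let $\nu\le n/2$ be an integer such that $T:=8\nu\ge768^2$. For $z\in\mathbb R^n$, write $t:=z_\nu$ and $y:=(z_i)_{i\ne\nu}$, and set $z_0:=1$. Let $y^*$ have the components $2$ for $i<\nu$ and $0$ for $i>\nu$. Define $K:=[0,2]^{\nu-1}\times[0,\infty)\times\{0\}^{n-\nu}$ and
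$$w(z):=\sum_{i=1}^\nu b(z_{i-1})a(z_i)-\frac12+\frac12(t^+)^2-\frac12\operatorname{dist}(z,K)^2 .$$
Then $w(0)=0$. The sum has a gradient of norm at most $2\sqrt\nu$ and, almost everywhere, a tridiagonal Hessian with absolute row sums at most $8$. Hence $\nabla w$ is $10$-Lipschitz. We claim that
$$\partial_tw\ge|t|,\qquad\|\nabla w\|\ge\tfrac14,\qquad\nabla_yw^{\mathsf T}(y-y^*)\le0. \tag{3.6}$$

The first inequality is immediate. For the second, let $j\le\nu$ be the first index with $z_j<1$. Then $\partial_jw\ge a'(z_j)+(-z_j)^+\ge1/4$. If there is no such index, $\partial_tw\ge1$. For the third, when $i<\nu$, one has $\partial_iw\ge0$ if $z_i\le2$ and $\partial_iw=2-z_i$ otherwise. When $i>\nu$, one has $\partial_iw=-z_i$.

[*Step 2: completion into a regular square system*] Put $\beta(t):=b(t/\sqrt T)$ and
$$\Phi(z):=\big(w(z)-T,\ \Psi(z)\big),\qquad\Psi(z):=\beta(t)(y-y^*).$$
Take $F=G=Q\Phi$, where $Q$ is a fixed orthogonal matrix with first column $\mathbf 1/\sqrt n$. The residual at $0$ is $T$.

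If $t\le0$, then $F=(w-T)\mathbf 1/\sqrt n<0$ and $F'=\mathbf 1\nabla w^{\mathsf T}/\sqrt n$. Nearby, all indices belong to $I_\tau$, and the direction $\nabla w$ strictly increases every component. The point is PNM-regular.

If $t>0$, the equation $\Phi'(z)u=v=(v_0,v_1)$ is equivalent to
$$\Big(\partial_tw-\frac{\beta'}\beta\nabla_yw^{\mathsf T}(y-y^*)\Big)u_t=v_0-\frac{\nabla_yw^{\mathsf T}v_1}\beta,\qquad u_y=\frac{v_1-\beta'u_t(y-y^*)}\beta. \tag{3.7}$$
By (3.6), the coefficient of $u_t$ is at least $t$, so $\Phi'(z)$ is nonsingular.

A zero of $\Phi$ must have $t>0$ and $y=y^*$. Along this half-line, $w$ increases strictly from a value below $T$ to $+\infty$. There is thus exactly one solution.

On $\mathcal L=\{\|\Phi\|\le T\}$, one has $0\le w\le2T$. The inequality $w\ge0$ gives $\operatorname{dist}(z,K)^2\le2\nu+(t^+)^2$, and hence
$$\max(\|y-y^*\|,\|\nabla w\|)\le2(\sqrt T+t^+). \tag{3.8}$$
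If $t\ge\sqrt T$, then $\operatorname{dist}(z,K)\le\|y-y^*\|=\|\Psi\|\le T$, and $w\le2T$ bounds $t$. Together with the bound on $\operatorname{dist}(z,K)$, this shows that $\mathcal L$ is compact. Point 2) is established.

[*Step 3: the moduli*] We verify (A1) and (A3) with $(L,c,\kappa)=(144,171,9600)$, and set $\kappa_0:=9600$. Let $z\in\mathcal L$.

The linearization error of $w$ is at most $5\|d\|^2$. That of $\Psi$ is
$$\big[\beta(t+d_t)-\beta(t)-\beta'(t)d_t\big](y-y^*)+\big[\beta(t+d_t)-\beta(t)\big]d_y .$$
The second term has norm at most $\|d\|^2$. If $t\le2\sqrt T$, (3.8) bounds the first by $18d_t^2/\sqrt T\le d_t^2$. If $t>2\sqrt T$, the first term vanishes unless $|d_t|\ge t/2$, and it is then bounded by $3t\le d_t^2$. This proves (A1).

For (A3), suppose first that $t\ge\sqrt T/2$. Then $\beta\ge1/2$, and (3.8) gives $\|\nabla w\|\le6t$ and $\beta'\|y-y^*\|\le6$, since $\beta'=0$ for $t\ge\sqrt T$. From (3.7), $|u_t|\le13\|v\|$ and $\|u_y\|\le158\|v\|$. Hence $\|\Phi'(z)^{-1}\|\le171$.

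Suppose now that $t<\sqrt T/2$. Then
$$w-T\le-3T/4,\qquad\|\nabla w\|\le3\sqrt T,\qquad\|\Psi\|\le3\sqrt T,\qquad\|\Psi'\|\le6 .$$
Let $v=(v_0,v_1):=\Phi(z)+\Phi'(z)d$ satisfy $144\|d\|^2\le\rho:=\|v\|\le T$. Since $\|d\|\le\sqrt T/12$, we have $v_0\le-T/2$ and $\|v_1\|\le4\sqrt T$. In particular $\rho\ge T/2$.

Take $\sigma:=T/2400$ and $u:=\sigma\nabla w/\|\nabla w\|^2$. By (3.6), $\|u\|\le4\sigma\le32\rho/9600$. Furthermore,
$$\begin{aligned}\|v+\Phi'(z)u\|^2&\le(v_0+\sigma)^2+(\|v_1\|+24\sigma)^2\\&\le\rho^2-\sigma T+192\sigma\sqrt T+577\sigma^2\\&\le\rho^2-\sigma T/2\ \le\ (\rho-\sigma/4)^2 .\end{aligned}$$
As $\sigma/4\ge\rho/9600$, the pair $(z,d)$ is $(32,9600)$-regular. This proves (A3).

[*Step 4: hiding the chain*] Let $\nu:=\lfloor h/(8\cdot144\cdot171^2)\rfloor$, and suppose that $h$ is large enough for step 1. With $A:=r_0/T$, $\ell:=cA/171$ and an orthogonal matrix $U$, set
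$$F(x)=G(x):=A\,Q\,\Phi(U^{\mathsf T}x/\ell).$$
This problem has $r(0)=r_0$ and satisfies (A1) and (A3) with the constants $144A/\ell^2\le L$, $c$ and $\kappa_0$. Points 1) and 2) thus hold for every $U$.

The columns $U_1,\dots,U_\nu$ are chosen during the run. When the $k$th evaluation point $x^{(k)}$ is proposed, with $k\le\nu$, take a unit vector $U_k$ orthogonal to $x^{(1)},\dots,x^{(k)}$ and to $U_1,\dots,U_{k-1}$. This is possible because $n\ge2\nu$. Then $z:=U^{\mathsf T}x^{(k)}/\ell$ has $z_k=\dots=z_\nu=0$, whatever the later choices.

Since $b(0)=b'(0)=0$, both $\Psi$ and $\Psi'$ vanish at $z$. So do the terms of index $i>k$ in the sum defining $w$, together with their gradients. In addition,
$$\sum_{i>\nu}z_iU_i=x^{(k)}/\ell-\sum_{i<k}z_iU_i,$$
which determines the remaining part of the distance term and of its gradient. The evaluation at $x^{(k)}$ therefore depends only on $x^{(k)}$ and $U_1,\dots,U_k$, and the construction is consistent. Complete $U$ arbitrarily at the end.

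At these $\nu$ points, $w\le\nu=T/8$, so the residual is at least $7r_0/8$.

[*Step 5: the double logarithm*] Let $B(t):=((1-t^2)^+)^2$, so that $|B'|\le2$ and $|B''|\le8$. Let $\delta_k:=16^{-4^k}$. Starting from $\varphi_0(t):=2t-1$, define
$$\varphi_{k+1}(t):=\varphi_k(t)\pm\delta_k^3B\big((t-\zeta_k)/\delta_k\big),$$
where $\zeta_k$ is the zero of $\varphi_k$. For all choices of signs, $1\le\varphi_k'\le3$ and $\varphi_k'$ is $1$-Lipschitz, because $\sum_k8\delta_k\le1$.

It follows that $\delta_k^3/3\le|\zeta_{k+1}-\zeta_k|\le\delta_k^3$, and the sign decides on which side of $\zeta_k$ the new zero lies. The intervals $V_k:=[\zeta_k-\delta_k,\zeta_k+\delta_k]$ are nested and do not contain $0$. Consider
$$F(x)=G(x):=\big(r_0\,\varphi_N(x_1/(cr_0)),\ x_2/c,\ \dots,\ x_n/c\big).$$
Its Jacobian is Lipschitz with constant $1/(c^2r_0)\le L$ and has an inverse bounded by $c$. Points 1) and 2) hold.

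Let $t^{(k)}$ be the first coordinate of the $k$th evaluation point, divided by $cr_0$. When $t^{(k+1)}$ is proposed, choose the sign so that $|t^{(k+1)}-\zeta_{k+1}|\ge\delta_k^3/3>\delta_{k+1}$, and answer with $\varphi_{k+1}$. Later modifications are supported in $V_{k+1}$, so they do not alter this answer. All $N$ values $t^{(k)}$ lie outside $V_N$, and the corresponding residuals are at least $r_0\delta_N$.

[*Step 6: choice of $\gamma$*] There is nothing to prove in 3) if $N=0$, and step 5 then supplies a problem satisfying 1) and 2). Let $N\ge1$ and $\Lambda:=\log\log(r_0/\varepsilon)$.

If $h\ge\Lambda$, then $1\le N\le2\gamma h$. For a small enough absolute $\gamma$, step 4 applies with $\nu\ge N$. If $h<\Lambda$, then $1\le N\le2\gamma\Lambda$. For $\gamma<1/5$, this gives $N\log4+\log\log16<\Lambda$, that is, $r_0\delta_N>\varepsilon$, and step 5 applies. □

## 4 Conclusion

Projections on level sets of convex majorants give a Newton-min algorithm that cannot be blocked and that keeps the convergence properties established in [5], under weaker regularity. Under (A1) and (A3), and given $\kappa$, it reaches the residual $\varepsilon$ with $O(Lc^2r_0+\log\log(r_0/\varepsilon))$ evaluations. This is the bound known for smooth equations, and in the setting of theorem 3.9 it cannot be improved.

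The combinatorial difficulty of the problem appears in the number of projections, through $\kappa$. This modulus can be very large, so no polynomial-time claim is made for P-matrix problems. The lower bound concerns deterministic algorithms in large dimension and uses balanced problems with $F=G$. We do not know whether the term $Lc^2r_0$ is also necessary when $G$ is the identity and $F'$ is everywhere a P-matrix.
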